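# Levitin–Polyak Well-Posedness via Improvement Sets: A Short Proof for the Lower Set Order and a Correction for the Upper Set Order

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the Levitin–Polyak well-posedness theorem of Peng, Zeng, Chuong, Yun and Yang for the lower set order induced by an improvement set. The feasible set is compact and convex, and the objective is compact-valued, strictly naturally cone-quasiconvex and Hausdorff cone-upper semicontinuous. Their remaining hypotheses are not needed. With strict quasiconvexity read in the standard way, their statement for the upper set order is false. We give a counterexample, and prove the statement by the same argument when each value minus the ordering cone is convex. The method also gives brief proofs of their outer-continuity and closedness theorems for weak minimal solutions.

**Keywords** Set optimization · Improvement set · Solution stability · Levitin–Polyak well-posedness

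**Mathematics Subject Classification** 49J53 · 49K40 · 90C31

## 1 Introduction

In set optimization, feasible points are ranked by comparing their image sets, most often through the lower or the upper set order of a convex cone [7]. Chicco et al. [2] introduced improvement sets in vector optimization. The corresponding lower and upper set orders are due to Dhingra and Lalitha [3] and Mao et al. [10].

Levitin–Polyak (LP) well-posedness [9] concerns the convergence of minimizing sequences that are only asymptotically feasible. For vector problems, Lalitha and Chatterjee [8] derived it from compactness, continuity and closedness of the solution set. Vui et al. [12] and Duy [4] treated set problems ordered by a cone, assuming Berge continuity. Peng et al. [11] asked whether one can allow general ordering sets and do without Berge continuity. Their central answer is [11, Theorem 4.3], which has a part (a) for the lower order and a part (b) for the upper order.

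The proof in [11] has three stages. It shows that the weak minimal solutions form a closed set, using the existence of minimal points of compact sets and a cancellation law for convex sets. It then identifies weak minimal with minimal solutions. Finally, it passes to the limit along both a minimizing sequence and an accompanying sequence of minimal solutions. This raises the question whether closedness of the solution set is needed at all.

We show that it is not. If a minimizing sequence converges to a nonminimal point, strict quasiconvexity supplies a feasible point that improves on the limit by a fixed margin. The same point then improves on one of the accompanying minimal solutions, which is impossible. Those solutions never have to converge. The results are as follows.

- Theorem 4.2(a) contains [11, Theorem 4.3(a)] in full. It drops the convexity and closedness of the improvement set, the cone-convexity of the objective, and half of the continuity assumption. It also avoids the second stage above, which fails in general (Example 4.1).
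- Part (b) of [11, Theorem 4.3] is false when strict quasiconvexity is required for distinct points, as is standard (Example 4.2). If equal points are also allowed, the whole theorem is vacuous (Remark 2.2). Theorem 4.2(b) proves part (b) under the added assumption that each value minus the cone is convex.
- Theorems 3.1 and 4.1 recover [11, Theorems 3.1 and 4.1] for both orders. They are not used in the proof of Theorem 4.2.

The ingredients have precedents for cone orders. Our midpoint step is the argument that identifies weak minimal and minimal solutions for a cone; see Han and Huang [6] and, in the form used here, Chen and Han [1, Lemmas 2.3 and 2.4]. The latter impose the same convexity of values for the upper order. The elementary facts behind our two lemmas appear in [5, Lemma 2.3] and [1, Lemma 4.1]. Han [5, Remark 4.6] notes that cone-upper semicontinuity suffices for closedness of the weak lower minimal solutions for a cone. Our contribution is to obtain the margin in the cone order and spend it in the improvement-set order, directly on the minimizing sequence.

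Sect. 2 contains the definitions and the two lemmas. Sect. 3 treats outer-continuity. Sect. 4 treats closedness and LP well-posedness and gives the examples. Sect. 5 concludes.

## 2 Preliminaries

Let $X$, $Y$ and $\Lambda$ be real Banach spaces, and let $C\subseteq Y$ be a closed, convex, pointed cone with nonempty interior. As in [11], $E$ is an improvement set contained in $C$, that is,
$$\emptyset\ne E\subseteq C\setminus\{0\},\qquad E+C=E.$$
Then $\operatorname{int}E+C=\operatorname{int}E$, because the left side is an open subset of $E$ containing $\operatorname{int}E$. Fix any $e\in\operatorname{int}C$. Since $C$ is pointed and $Y\neq\{0\}$, we have $-e\notin C$.

For $A,B,D\subseteq Y$, put
$$A\le^l_D B\iff B\subseteq A+D,\qquad A\le^u_D B\iff A\subseteq B-D.$$
Throughout, $i\in\{l,u\}$, and $\ll^i_D$ stands for $\le^i_{\operatorname{int}D}$. These relations persist when $D$ is enlarged or when one vector is added to both sides. Moreover,
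$$A\le^i_D B\le^i_{D'}B'\ \Longrightarrow\ A\le^i_{D+D'}B'.$$
In particular, composing $\le^i_E$, $\ll^i_E$ or $\ll^i_C$ with $\le^i_C$, on either side, gives the same relation again. We use these rules without comment.

Let $F:X\rightrightarrows Y$ have nonempty values on a nonempty set $M\subseteq X$, and consider
$$\min\{F(x):x\in M\}.\tag{SOP}$$
We write $i$-(SOP) to indicate the order.

**Definition 2.1** [11] A point $x\in M$ is an *$E$-$i$-minimal solution* if $z\in M$ and $F(z)\le^i_E F(x)$ imply $F(x)\le^i_E F(z)$. Using $\ll^i_E$ in both places defines a *weak $E$-$i$-minimal solution*. The two solution sets are denoted by $E_i(F,M)$ and $W_i(F,M)$.

**Definition 2.2** [11] Let $x\in X$. The mapping $F$ is

(i) *Hausdorff $C$-upper semicontinuous* (H-$C$-u.s.c.) at $x$ if, for each neighbourhood $V$ of $0$, we have $F(x')\subseteq F(x)+V+C$ for all $x'$ near $x$;

(ii) *Hausdorff $C$-lower semicontinuous* (H-$C$-l.s.c.) at $x$ if, for each such $V$, we have $F(x)\subseteq F(x')+V+C$ for all $x'$ near $x$;

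(iii) *Berge upper* (resp. *lower*) *semicontinuous* at $x$ if each open set that contains (resp. meets) $F(x)$ also contains (resp. meets) $F(x')$ for all $x'$ near $x$;

(iv) *outer-continuous* at $x$ if $x_n\to x$, $y_n\in F(x_n)$ and $y_n\to y$ imply $y\in F(x)$.

*Hausdorff $C$-continuity* means (i) and (ii), and *Berge continuity* means both properties in (iii). A property holds on $M$ if it holds at each point of $M$, with neighbourhoods taken in $X$.

Suppose that $F$ (if $i=l$) or $-F$ (if $i=u$) is Hausdorff $C$-continuous at $x$, and let $\delta>0$. With $V=-\delta e+C$, the inclusions in (i) and (ii) say that, for all $x'$ near $x$,
$$F(x)\le^i_C F(x')+\delta e,\tag{2.1}$$
$$F(x')\le^i_C F(x)+\delta e.\tag{2.2}$$
Relation (2.1) needs only that $F$ is H-$C$-u.s.c. at $x$ (if $i=l$) or that $-F$ is H-$C$-l.s.c. at $x$ (if $i=u$).

**Remark 2.1** If $F$ is Berge continuous at $x$ and $F(x)$ is compact, then both $F$ and $-F$ are Hausdorff $C$-continuous at $x$. Indeed, let $U$ be an open ball about $0$, and cover $F(x)$ by finitely many sets $y+U$ with $y\in F(x)$. For $x'$ near $x$, the set $F(x')$ lies in $F(x)+U$ and meets each of these sets, so also $F(x)\subseteq F(x')+2U$.

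**Definition 2.3** Let $M$ be convex.

(i) $F$ is *$C$-convex* on $M$ if, for all $x_1,x_2\in M$, all $\lambda\in[0,1]$ and both $i$,
$$F(\lambda x_1+(1-\lambda)x_2)\le^i_C\lambda F(x_1)+(1-\lambda)F(x_2).$$

(ii) $F$ is *strictly naturally $C$-quasiconvex* on $M$ if, for all distinct $x_1,x_2\in M$ and all $\lambda\in(0,1)$, some $\alpha\in[0,1]$ satisfies, for both $i$,
$$F(\lambda x_1+(1-\lambda)x_2)\ll^i_C\alpha F(x_1)+(1-\alpha)F(x_2).$$

The first lemma says that a strict inequality between compact sets holds with a margin. The second says that a minimal solution cannot be improved with a margin.

**Lemma 2.1** *Let $A,B\subseteq Y$ be nonempty and compact. If $A\ll^i_D B$, then $A+\delta e\ll^i_D B$ for some $\delta>0$.*

*Proof* The hypothesis places a compact set inside an open set: $B\subseteq A+\operatorname{int}D$ if $i=l$, and $A\subseteq B-\operatorname{int}D$ if $i=u$. Such an inclusion survives every sufficiently small translation of the compact set. □

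**Lemma 2.2** *Let $w,x\in M$, let $F(w)$ be compact and let $\delta>0$. If $F(w)+\delta e\le^i_E F(x)$, then $x\notin E_i(F,M)$. If $F(w)+\delta e\ll^i_E F(x)$, then $x\notin W_i(F,M)$.*

*Proof* Put $A=F(w)$, and let $D$ be $E$ or $\operatorname{int}E$, according to the case. The hypothesis gives $A\le^i_D F(x)$. If $x$ were a solution, then $F(x)\le^i_D A$, and hence $A+\delta e\le^i_C A$. By iteration, $A+k\delta e\le^i_C A$ for all $k\ge1$. So there are $a_k,b_k\in A$ with $b_k-a_k-k\delta e\in C$. As $A$ is bounded, dividing by $k\delta$ and letting $k\to\infty$ gives $-e\in C$, a contradiction. □

**Remark 2.2** The word "distinct" in Definition 2.3(ii) is standard (see [1, Definition 2.5]), but it is omitted in [11]. Allowing $x_1=x_2=x$ would give
$$F(x)\subseteq\alpha F(x)+(1-\alpha)F(x)\subseteq F(x)+\operatorname{int}C.$$
For nonempty compact $F(x)$, Lemma 2.1 would then yield $F(x)+\delta e\le^l_C F(x)$, which was just shown to be impossible. On that reading no mapping satisfies the hypotheses of [11, Theorem 4.3], and both parts hold vacuously. We use the standard reading from now on.

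## 3 Outer-Continuity of the Weak Solution Mapping

In this section the feasible set is given by a mapping $M:\Lambda\rightrightarrows X$ with nonempty values. By Remark 2.1, the following result contains [11, Theorem 3.1], where $F$ is assumed to be Berge continuous on $M(\lambda_0)$.

**Theorem 3.1** *Let $\lambda_0\in\Lambda$, let $F$ have nonempty compact values on $X$, and suppose that*

*(i) $M(\cdot)$ is outer-continuous and Berge lower semicontinuous at $\lambda_0$;*

*(ii) $F$ (if $i=l$) or $-F$ (if $i=u$) is Hausdorff $C$-continuous on $M(\lambda_0)$.*

*Then $W_i(F,M(\cdot))$ is outer-continuous at $\lambda_0$.*

*Proof* Let $\lambda_n\to\lambda_0$, $x_n\in W_i(F,M(\lambda_n))$ and $x_n\to x$. By (i), $x\in M(\lambda_0)$. If $x\notin W_i(F,M(\lambda_0))$, then Definition 2.1 and Lemma 2.1 give $z\in M(\lambda_0)$ and $\delta>0$ with $F(z)+3\delta e\ll^i_E F(x)$. By (i), the distance from $z$ to $M(\lambda_n)$ tends to $0$, so there are $z_n\in M(\lambda_n)$ with $z_n\to z$. For large $n$, (2.2) and (2.1) give
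$$F(z_n)+2\delta e\ \le^i_C\ F(z)+3\delta e\ \ll^i_E\ F(x)\ \le^i_C\ F(x_n)+\delta e.$$
Thus $F(z_n)+\delta e\ll^i_E F(x_n)$, contrary to Lemma 2.2 for the feasible set $M(\lambda_n)$. □

## 4 Closedness and Levitin–Polyak Well-Posedness

We return to a fixed feasible set $M$.

### 4.1 Sufficient Conditions

The first result is [11, Theorem 4.1] with no convexity assumptions and with one-sided continuity.

**Theorem 4.1** *Let $M$ be closed, and let $F$ have compact values on $M$.*

*(a) If $F$ is H-$C$-u.s.c. on $M$, then $W_l(F,M)$ is closed.*

*(b) If $-F$ is H-$C$-l.s.c. on $M$, then $W_u(F,M)$ is closed.*

*Proof* Suppose that points $x_n\in W_i(F,M)$ converge to $x\in M\setminus W_i(F,M)$. By Lemma 2.1 and (2.1), there are $z\in M$ and $\delta>0$ such that, for large $n$,
$$F(z)+2\delta e\ \ll^i_E\ F(x)\ \le^i_C\ F(x_n)+\delta e.$$
This contradicts Lemma 2.2. □

**Definition 4.1** (cf. [4, 11]) A sequence $\{x_n\}\subseteq\operatorname{dom}F$ is a *generalized LP minimizing sequence* for $i$-(SOP), with respect to $e$, if there are $\varepsilon_n\downarrow0$ and $u_n\in E_i(F,M)$ such that
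$$d(x_n,M)\le\varepsilon_n,\qquad F(x_n)\le^i_E F(u_n)+\varepsilon_ne\quad\text{for all }n.\tag{4.1}$$
The problem is *generalized LP well-posed* if every such sequence has a subsequence converging to a point of $E_i(F,M)$.

The hypotheses of [11, Theorem 4.3] are the following:

> **(H)** $M$ is convex and compact; $E$ is convex and closed; and $F$ is $C$-convex, strictly naturally $C$-quasiconvex and compact-valued on $M$.

Under (H), that theorem asserts the generalized LP well-posedness of $l$-(SOP) when $F$ is Hausdorff $C$-continuous on $M$ (part (a)), and of $u$-(SOP) when $-F$ is (part (b)). Our main result strengthens the first assertion and corrects the second.

**Theorem 4.2** *Let $M$ be convex and compact, and let $F$ be strictly naturally $C$-quasiconvex and compact-valued on $M$.*

*(a) If $F$ is H-$C$-u.s.c. on $M$, then $l$-(SOP) is generalized LP well-posed.*

*(b) If $-F$ is H-$C$-l.s.c. on $M$ and $F(x)-C$ is convex for every $x\in M$, then $u$-(SOP) is generalized LP well-posed.*

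*Proof* Let $x_n$, $u_n$ and $\varepsilon_n$ be as in Definition 4.1. Since $M$ is compact and $d(x_n,M)\to0$, we may pass to a subsequence with $x_n\to x\in M$. Suppose that $x\notin E_i(F,M)$. Then some $z\in M$ satisfies $F(z)\le^i_E F(x)$ but not the reverse relation. In particular, $z\ne x$ and $F(z)\le^i_C F(x)$.

Put $w=(z+x)/2\in M$. For some $\alpha\in[0,1]$,
$$F(w)\ \ll^i_C\ \alpha F(z)+(1-\alpha)F(x)\ \le^i_C\ \alpha F(x)+(1-\alpha)F(x)\ \le^i_C\ F(x).\tag{4.2}$$
The last relation holds for $i=l$ because $F(x)\subseteq\alpha F(x)+(1-\alpha)F(x)$, and for $i=u$ because $F(x)-C$ is convex.

By Lemma 2.1, $F(w)+3\delta e\le^i_C F(x)$ for some $\delta>0$. Choose $n$ so large that $\varepsilon_n\le\delta$ and (2.1) holds with $x'=x_n$. Then, by (4.1),
$$F(w)+3\delta e\ \le^i_C\ F(x)\ \le^i_C\ F(x_n)+\delta e\ \le^i_E\ F(u_n)+2\delta e.$$
Hence $F(w)+\delta e\le^i_E F(u_n)$. Since $u_n\in E_i(F,M)$, this contradicts Lemma 2.2. □

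**Remark 4.1** If $E\subseteq\operatorname{int}C$, then already $F(z)\ll^i_C F(x)$, so we may take $w=z$ and omit (4.2). For such $E$, both parts hold without any convexity or quasiconvexity assumption. In particular, [11, Theorem 4.3(b)] is true for these improvement sets.

### 4.2 Two Examples

The first example shows that closedness of $E_i(F,M)$ is not available under (H).

**Example 4.1** Let $X=Y=\mathbb R$, $C=\mathbb R_+$, $E=[1,\infty)$, $M=[0,2]$ and $F(x)=\{x\}$. Condition (H) holds: in Definition 2.3(ii), put all the weight on the larger point. Both $F$ and $-F$ are Hausdorff $C$-continuous. Since $F(z)\le^i_E F(x)$ means $z+1\le x$, and $F(z)\ll^i_E F(x)$ means $z+1<x$, we get
$$E_i(F,M)=[0,1),\qquad W_i(F,M)=[0,1].$$
Thus [11, Proposition 2.7], which equates these sets, and [11, Corollary 4.2], which says that the first is closed, both fail. The choice $e=1$, $x_n=0$, $u_n=1-1/n$, $\varepsilon_n=1/n$ satisfies (4.1), and the limit of $u_n$ is not minimal. The limit of $x_n$ is minimal, as Theorem 4.2 requires.

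The second example disproves [11, Theorem 4.3(b)]. It also shows that the convexity of $F(x)-C$ cannot be omitted from Theorem 4.2(b).

**Example 4.2** Let $X=\mathbb R$, $Y=\mathbb R^2$, $C=\mathbb R^2_+$, $E=(1,0)+C$, $e=(1,1)$, $M=[-1,1]$ and
$$F(t)=\left(t^2+\tfrac t2,\ t^2\right)+\{(-2t,t),\ (2t,-t),\ (-2,-1)\},\qquad t\in\mathbb R.$$

*The hypotheses hold.* The mapping $F$ consists of three continuous branches, so it is compact-valued, and $F$ and $-F$ are Hausdorff $C$-continuous. For $s,t\in M$ and $\lambda\in[0,1]$, put $r=\lambda s+(1-\lambda)t$ and $c=\lambda(1-\lambda)(s-t)^2e$. Then
$$F(r)+c\ \subseteq\ \lambda F(s)+(1-\lambda)F(t)\ \subseteq\ F(r)+c+C.$$
The first inclusion holds because the three points in braces are affine in $t$. The second holds because, on $M$, the point $(-2,-1)$ is componentwise the least of them. Now $c\in C$, and $c\in\operatorname{int}C$ when $s\ne t$ and $0<\lambda<1$. So (H) holds, with $\alpha=\lambda$.

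*Every $s\in(0,1)$ belongs to $E_u(F,M)$.* Suppose that $F(t)\le^u_E F(s)$ for some $t\in M$. The point
$$p=\left(t^2+\tfrac t2-2|t|,\ t^2+|t|\right)$$
lies in $F(t)$, so $p+(1,0)$ is componentwise at most some point of $F(s)$. The last two branches have negative second coordinates at $s$, so that point is on the first branch. Therefore
$$t^2+|t|\le s^2+s,\qquad t^2-2|t|+\tfrac t2+1\le s^2-2s+\tfrac s2.$$
The first inequality gives $|t|\le s$, whence $t^2-2|t|\ge s^2-2s$. The second then gives $1\le(s-t)/2\le s$, a contradiction.

*The constant sequence $x_n=-1$ is a generalized LP minimizing sequence.* Take $u_n=1-\frac1{n+1}$ and $\varepsilon_n=\frac5{n+1}$ for $n\ge1$. We have $F(1)=F(-1)+(1,0)$, and each coordinate of each branch is $5$-Lipschitz on $M$. Hence
$$F(-1)\ \le^i_E\ F(1)\ \le^i_C\ F(u_n)+\varepsilon_ne.$$
This holds for both $i$, so the example does not depend on which of the two relations is used in (4.1).

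*Its limit is not in $E_u(F,M)$.* We have
$$F(0)=\{(0,0),(-2,-1)\},\qquad F(-1)=\{(\tfrac52,0),(-\tfrac32,2),(-\tfrac32,0)\}.$$
Since $F(0)\subseteq(\tfrac52,0)-E$, we get $F(0)\le^u_E F(-1)$. The reverse relation fails because $(-\tfrac32,2)\notin F(0)-E$. Thus $u$-(SOP) is not generalized LP well-posed.

## 5 Conclusions

Two elementary facts about margins, together with a midpoint argument, prove the LP well-posedness theorem of [11] for the lower order under fewer hypotheses. No property of the solution set as a whole is used. The two orders differ only in the last relation of (4.2). For the upper order the theorem is false in general, but it holds if the sets $F(x)-C$ are convex or if $E\subseteq\operatorname{int}C$. The same two facts give the outer-continuity and closedness theorems of [11] for weak minimal solutions. The inner-openness and Hadamard well-posedness results of that paper have not been considered here.
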